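# A Short Proof of Near-Optimality for Percentile Optimization in Uncertain Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Delage and Mannor (2007) proposed optimizing a percentile of the return of a finite discounted MDP, with known rewards and Dirichlet transitions, by maximizing a second order approximation of the expected return. We give a short proof that the resulting policy is $O(1/\sqrt{(1-\eta)M})$ optimal, where $\eta\in[1/2,1)$ is the confidence level and each state-action pair has been observed at least $M$ times. The proof uses one matrix identity, the variance of a Beta variable, and Markov's inequality. It gives explicit constants and does not need independent transition rows. For independent rows, a separate argument removes the dependence on the number of states. The original statement is printed with $o$ in place of $O$. We show that this literal reading holds as $\eta\to1$ and, for independent rows, at $\eta=1/2$, and that it fails for every fixed $\eta\in(1/2,1)$.

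## 1. Introduction

When the parameters of a Markov decision process (MDP) are estimated from data, the return of a policy is itself uncertain. The percentile criterion of Delage and Mannor (2007; 2010) scores a policy by the return it achieves with posterior probability at least $\eta$. They showed that the criterion is NP-hard to optimize in general, and that it reduces to a second order cone program when transitions are known and rewards are Gaussian.

Our subject is their main guarantee for uncertain transitions, Theorem 3.6 of the 2007 paper. It says that, with known rewards and a Dirichlet posterior, maximizing a second order approximation $F$ of the expected return gives a near-optimal percentile policy. The argument outlined there expands the return in an infinite series of products of random matrices, following Mannor et al. (2007). This series involves moments of every order. The Dirichlet assumption is used to bound the approximation error, and Markov's inequality then controls the percentile.

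We avoid the series by comparing both the percentile and $F$ with the return of the *mean model*. The expected return and its variance never have to be estimated, and only second moments of individual transition probabilities appear.

The ingredients are standard. Our matrix identity is the one behind the simulation lemma (Kearns & Singh, 2002), and Sorg et al. (2010) used Dirichlet variances to control deviations from the mean model in their work on exploration. Lobo et al. (2023) bound the percentile loss of a different method, based on a value-at-risk Bellman operator. The final use of Markov's inequality is Delage and Mannor's. We know of no earlier proof of their theorem along the route taken here.

One correction to the statement is necessary. The 2007 paper prints the rate as $o(1/\sqrt{(1-\eta)M})$, while the survey of Ghavamzadeh et al. (2015) records it with $O$. We prove the $O$ statement in full. For fixed $\eta>1/2$ the $o$ statement is false, and we give a counterexample.

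Section 2 fixes notation. Section 3 recalls the Gaussian case for completeness and then gives the short proof, all of which is in Section 3.2. Section 4 contains refinements and the counterexample, none of which the short proof needs.

## 2. Background

### 2.1. The Nominal Problem

An MDP has finite state and action sets $S$ and $A$, transition probabilities $P(i,a,j)$, an initial distribution $q$, a reward vector $r\in\mathbb R^S$, and a discount factor $\alpha\in[0,1)$. Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P_\pi(i,j)=\sum_a\pi(i,a)P(i,a,j)$ and expected discounted return

$$J(\pi)=q^\top(I-\alpha P_\pi)^{-1}r .$$

We write $\|\cdot\|$ for the maximum norm of a vector and for the induced matrix norm, which is the largest absolute row sum. Put $H=1/(1-\alpha)$. The matrix $(I-\alpha P_\pi)^{-1}=\sum_{t\ge0}\alpha^tP_\pi^t$ is nonnegative with row sums $H$, so its norm is $H$.

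### 2.2. The Percentile Problem

When the parameters are drawn once from a known distribution, the return is a random variable $\tilde J(\pi)$. For $\eta\in[1/2,1)$, the percentile problem is to maximize

$$Y(\pi)=\max\{y:\ \mathbb P(\tilde J(\pi)\ge y)\ge\eta\}.$$

The *loss* of a policy is $L(\pi)=\sup_{\pi'}Y(\pi')-Y(\pi)$, and a policy is $\varepsilon$ optimal if its loss is at most $\varepsilon$. We write $\Phi$ for the standard normal distribution function.

## 3. Percentile Policies under Parameter Uncertainty

### 3.1. The Case of Gaussian Rewards

The following is Theorem 3.3 of Delage and Mannor (2007). The proof is the classical occupation measure substitution (see Puterman, 1994), and we claim no novelty for it. Write $P_a=P(\cdot,a,\cdot)$.

**Theorem 3.1:** *Let $P$ be known, $\tilde r\sim N(\mu,\Theta)$, and $\eta\in[1/2,1)$. The percentile problem is equivalent to the second order cone program*

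$$\max_{\rho\ge0}\ \ d^\top\mu-\Phi^{-1}(\eta)\,\|\Theta^{1/2}d\|_2\quad\text{subject to}\quad d=\sum_a\rho_a,\quad d^\top=q^\top+\alpha\sum_a\rho_a^\top P_a .$$

*An optimal $\rho$ gives the optimal policy $\pi(i,a)=\rho_a(i)/d(i)$, with $\pi(i,a)=1/|A|$ where $d(i)=0$.*

**Proof.** The stated rule factors any $\rho\ge0$ as $\rho_a(i)=d(i)\pi(i,a)$. For any such factorization, the last constraint says exactly that $d^\top=q^\top(I-\alpha P_\pi)^{-1}$. This vector is nonnegative for every $\pi$, so every policy gives a feasible point and every feasible point comes from a policy.

The return $d^\top\tilde r$ is a scalar normal variable with mean $d^\top\mu$ and standard deviation $\|\Theta^{1/2}d\|_2$, possibly zero. The objective therefore equals $Y(\pi)$. It is concave because $\Phi^{-1}(\eta)\ge0$. ∎

### 3.2. The Case of Dirichlet Transitions

From now on $r$ is known, and each row $\tilde P(i,a,\cdot)$ has a Dirichlet distribution whose parameters sum to $m_{ia}\ge M\ge1$. This holds for the posterior of any Dirichlet prior once every pair $(i,a)$ has been observed at least $M$ times. A zero parameter is allowed, and means that the corresponding entry is zero.

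Let $\bar P=\mathbb E\tilde P$. For a policy $\pi$, put

$$D=\tilde P_\pi-\bar P_\pi,\qquad X=(I-\alpha\bar P_\pi)^{-1},\qquad \tilde X=(I-\alpha\tilde P_\pi)^{-1}.$$

The random return is $\tilde J=q^\top\tilde Xr$, and the return of the mean model is $\bar J=q^\top Xr$. The second order approximation of Delage and Mannor is

$$F(\pi)=\bar J(\pi)+\alpha^2q^\top X\,\mathbb E[DXD]\,Xr ,$$

where $\mathbb E[DXD]$ is the matrix they write as $\Pi Q$. Since $F$ is continuous on the compact set of policies, it has a maximizer.

**Theorem 3.2 (main theorem):** *Suppose that rewards are known and each transition row is Dirichlet with total parameter at least $M\ge1$. For $\eta\in[1/2,1)$, every maximizer $\hat\pi$ of $F$ satisfies $L(\hat\pi)\le2\varepsilon$, where*

$$\varepsilon=\|r\|\left(\frac{\alpha H^2|S|}{\sqrt{(1-\eta)M}}+\frac{\alpha^2H^3|S|^2}{M}\right).$$

*In particular, $\hat\pi$ is $O(1/\sqrt{(1-\eta)M})$ optimal, with a constant depending only on $|S|$, $\alpha$ and $\|r\|$.*

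**Proof.** Fix $\pi$. An entry of $\tilde P(i,a,\cdot)$ with mean $p$ has variance $p(1-p)/(m_{ia}+1)\le p/(M+1)$. The Cauchy–Schwarz and Jensen inequalities therefore give

$$\mathbb E\|D\|^2\le|S|\sum_{i,j}\mathbb E D_{ij}^2\le|S|\sum_{i,a,j}\pi(i,a)\frac{\bar P(i,a,j)}{M+1}<\frac{|S|^2}{M}.\tag{1}$$

Next,

$$\tilde X-X=\tilde X(X^{-1}-\tilde X^{-1})X=\alpha\tilde XDX.\tag{2}$$

Taking norms in (2) and in the definition of $F$ yields

$$|\tilde J-\bar J|\le\alpha H^2\|r\|\,\|D\|,\qquad |F-\bar J|\le\alpha^2H^3\|r\|\,\mathbb E\|D\|^2.\tag{3}$$

Put $z=|S|/\sqrt{(1-\eta)M}$. By (1) and Markov's inequality, $\mathbb P(\|D\|>z)<1-\eta$. So $\tilde J$ lies in the interval $\bar J\pm\alpha H^2\|r\|z$ with probability greater than $\eta$.

This interval contains $Y(\pi)$. Indeed, $\tilde J$ is at least its left endpoint with probability greater than $\eta$, and exceeds its right endpoint with probability less than $1-\eta\le\eta$. Together with (1) and (3), this gives $|Y(\pi)-F(\pi)|\le\varepsilon$. Hence, for every $\pi$,

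$$Y(\pi)\le F(\pi)+\varepsilon\le F(\hat\pi)+\varepsilon\le Y(\hat\pi)+2\varepsilon .$$

The last assertion follows from $1/M\le1/\sqrt{(1-\eta)M}$. ∎

## 4. Sharpness of the Guarantee

We keep the setting of Section 3.2 and now also assume, as Delage and Mannor do, that the rows $\tilde P(i,a,\cdot)$ are independent. For a given policy, write $d^\top=q^\top X$ and $v=Xr$.

### 4.1. Dependence on the Number of States

The factors of $|S|$ in Theorem 3.2 can be removed by running two trajectories in the same random model. We use the Pólya urn description of Dirichlet sampling (Blackwell & MacQueen, 1973). The underlying observation, that a few more samples barely move a well-trained posterior, also drives the analysis of Kolter and Ng (2009).

**Theorem 4.1:** *In Theorem 3.2, suppose also that the rows are independent, and let $\Delta=\max_ir_i-\min_ir_i$. Then*

$$L(\hat\pi)\le\frac{4\alpha\Delta}{(1-\alpha)^2\sqrt{(1-\eta)M}}.$$

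**Proof.** Fix $\pi$. Let $T$ and $T'$ be independent of each other and of $\tilde P$, each equal to $t\ge0$ with probability $(1-\alpha)\alpha^t$. Given $\tilde P$, run two independent trajectories $x$ and $x'$ from $q$ under $\pi$, for $T$ and $T'$ steps.

Put $g(i)=r_i-\bar J/H$. Then $\mathbb E[g(x_T)\mid\tilde P]=(\tilde J-\bar J)/H$, so

$$\mathbb E(\tilde J-\bar J)^2=H^2\,\mathbb E[g(x_T)g(x'_{T'})].$$

If the same experiment is run in the fixed model $\bar P$, the expectation on the right is zero.

Now integrate out $\tilde P$ and generate the $N=T+T'$ transitions in order. Suppose the current pair $(i,a)$ has already been used $\ell$ times. By Dirichlet conjugacy, the next state is a fresh draw from $\bar P(i,a,\cdot)$ with probability $m_{ia}/(m_{ia}+\ell)$. Otherwise it copies one of the $\ell$ earlier outcomes, chosen uniformly. The $k$th transition is thus a copy with probability at most $(k-1)/(M+1)$.

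Couple the two experiments so that they agree until the first copy. Since $\mathbb ET=\alpha H$ and $\mathbb E[T(T-1)]=2\alpha^2H^2$, they differ with probability at most

$$\frac{\mathbb E[N(N-1)]}{2(M+1)}=\frac{3\alpha^2H^2}{M+1}.$$

Because $\bar J/H$ is an average of rewards, $g$ takes values in an interval $[-b,c]$ with $b,c\ge0$ and $b+c=\Delta$. A product of two such values lies in $[-bc,\max(b,c)^2]$, an interval of length at most $\Delta^2$. Therefore

$$\mathbb E(\tilde J-\bar J)^2\le\frac{3\alpha^2H^4\Delta^2}{M+1}.$$

Put $\theta=\alpha H/\sqrt M$. Markov's inequality, used as in Theorem 3.2, gives $|Y-\bar J|\le\sqrt3\,H\Delta\theta/\sqrt{1-\eta}$.

To bound $F-\bar J$, use independence of the rows to write

$$F-\bar J=\alpha^2\sum_{i,a}d_i\,\pi(i,a)^2\operatorname{Cov}\Big(\sum_j\tilde P(i,a,j)X_{ji},\ \sum_j\tilde P(i,a,j)v_j\Big).$$

If the entries of $u$ lie in an interval of length $w$, the Dirichlet covariance formula gives

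$$\operatorname{Var}\Big(\sum_j\tilde P(i,a,j)u_j\Big)=\frac{\operatorname{Var}_{j\sim\bar P(i,a,\cdot)}(u_j)}{m_{ia}+1}\le\frac{w^2}{4M}.$$

We may take $w=H$ for a column of $X$ and $w=H\Delta$ for $v$. Since $\sum_id_i=H$, Cauchy–Schwarz gives $|F-\bar J|\le H\Delta\theta^2/4$. Comparing policies as before,

$$L(\hat\pi)\le H\Delta\left(\frac{2\sqrt3\,\theta}{\sqrt{1-\eta}}+\frac{\theta^2}{2}\right).$$

For $\theta\le1$ this proves the claim, because $2\sqrt3+1/2<4$. For $\theta>1$ the trivial bound $L(\hat\pi)\le H\Delta$ suffices. ∎

### 4.2. Dependence on the Confidence Level and Sample Size

To decide when $O$ can be replaced by $o$, we need the limiting percentile. The next lemma is an application of the delta method, and its variance is the leading term of the one in Mannor et al. (2007). Song et al. (2026) give a related expansion for quantiles applied at each Bellman step.

**Lemma 4.2:** *Fix $S,A,\alpha,q,r$ and $\eta$. Consider a sequence of policies and of posteriors with independent Dirichlet rows, along which $M\to\infty$ and $\pi$, $\bar P$ and all ratios $M/m_{ia}$ converge. Then $\sqrt M\,(Y-\bar J)\to-\sigma\Phi^{-1}(\eta)$, where $\sigma\ge0$ and*

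$$\sigma^2=\lim\ \alpha^2\sum_{i,a}\frac M{m_{ia}}\,d_i^2\,\pi(i,a)^2\operatorname{Var}_{j\sim\bar P(i,a,\cdot)}(v_j).$$

**Proof.** A Dirichlet row $\tilde p$ with mean $p$ and total parameter $m$ can be written as $\tilde p_j=G_j/\sum_lG_l$, with independent $G_j\sim\mathrm{Gamma}(mp_j,1)$. The variables $W_j=(G_j-mp_j)/\sqrt m$ converge in law to independent $N(0,\lim p_j)$ variables. This follows from the central limit theorem if $\lim p_j>0$, and from Chebyshev's inequality otherwise. Hence

$$\sqrt m\,(\tilde p-p)=\frac m{\sum_lG_l}\Big(W-p\sum_lW_l\Big)$$

has a centered normal limit with covariance $\lim(\operatorname{diag}p-pp^\top)$.

By (1) and (2), $\tilde X-X\to0$ in probability. So $\sqrt M(\tilde J-\bar J)=\alpha q^\top\tilde X(\sqrt M D)v$ converges in law to $N(0,\sigma^2)$. This law has a unique $(1-\eta)$-quantile, also when $\sigma=0$, so the quantiles converge. ∎

**Theorem 4.3:** *Assume known rewards and independent Dirichlet rows, and let $\hat\pi$ be any maximizer of $F$.*

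*(a) For fixed $S,A,\alpha,q,r$, we have $\sqrt{(1-\eta)M}\,L(\hat\pi)\to0$ as $\eta\to1$, uniformly in $M\ge1$ and in the posterior.*

*(b) For fixed $S,A,\alpha,q,r$ and $\eta=1/2$, we have $\sqrt M\,L(\hat\pi)\to0$ as $M\to\infty$.*

*(c) There is an MDP with three states, two actions and uniform priors, and a sequence of data sets with $M\to\infty$, such that $\liminf\sqrt M\,L(\hat\pi)\ge\Phi^{-1}(\eta)>0$ for every fixed $\eta\in(1/2,1)$.*

**Proof of (a).** Marchal and Arbel (2017) proved that a Beta variable $B$ with total parameter $m$ satisfies $\mathbb Ee^{\lambda(B-\mathbb EB)}\le e^{\lambda^2/(8(m+1))}$ for all real $\lambda$. Hence $\mathbb P(|B-\mathbb EB|>u)\le2e^{-2(m+1)u^2}$. A union bound over the entries of $\tilde P$ gives $\mathbb P(\|D\|>z)<1-\eta$ for

$$z=|S|\sqrt{\frac1{2M}\log\frac{2|S|^2|A|}{1-\eta}}.$$

With this $z$, the proof of Theorem 3.2 gives $L(\hat\pi)\le2\|r\|(\alpha H^2z+\alpha^2H^3|S|^2/M)$, which implies (a).

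**Proof of (b).** Every sequence of posteriors and policies with $M\to\infty$ has a subsequence to which Lemma 4.2 applies. Since $\Phi^{-1}(1/2)=0$, it follows that $\sup_\pi|Y-\bar J|=o(M^{-1/2})$. Also, $\sup_\pi|F-\bar J|=O(1/M)$ by (1) and (3). Now use $L(\hat\pi)\le2\sup_\pi|Y-F|$.

**Proof of (c).** Take states $0,+,-$ with rewards $0,1,-1$, initial state $0$, discount $\alpha=1/2$, and actions *go* and *stay*. Every pair is observed $M=2n$ times. With $k=\lfloor n^{1/4}\rfloor$, the pair $(0,\textit{go})$ leads $n+k$ times to $+$ and $n-k$ times to $-$. All other observations are self-loops.

Let $t=\pi(0,\textit{go})$. In the model given by the empirical frequencies, the states $\pm$ have values $\pm2$. The value $u$ of state $0$ solves $u=\frac12(1-t)u+tk/n$. The posterior mean is within $O(1/n)$ of these frequencies, so identity (2), applied to these two models, shows that $\bar J=u+O(1/n)$. By (1) and (3), both $\bar J(\pi)$ and $F(\pi)$ therefore equal

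$$\frac{2t}{1+t}\cdot\frac kn+O(1/n),$$

uniformly in $\pi$. Since $k\to\infty$, maximizers of $F$ have $t\to1$. Since $k/\sqrt n\to0$, we also have $\sqrt M\,\bar J\to0$ uniformly in $\pi$.

Apply Lemma 4.2 along any subsequence on which $\hat\pi$ converges. Every row of $\bar P$ except $(0,\textit{go})$ tends to a point mass. For that row, the variance of $v$ tends to $4$, while $d_0\to1$ and $M/m_{ia}\to1$. Thus $\sigma=1$ on every such subsequence, and $\sqrt M\,Y(\hat\pi)\to-\Phi^{-1}(\eta)$.

For the policy that always stays, $\sigma=0$ and $\sqrt M\,Y\to0$. Comparing the two policies proves (c). ∎

## 5. Discussion

The proof of Theorem 3.2 uses the Dirichlet assumption only through the variances of single entries. It therefore applies unchanged to any distribution over transition models with $\sum_j\operatorname{Var}\tilde P(i,a,j)\le1/(M+1)$ for all $(i,a)$, however the rows are correlated.

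The proof also shows that the second order term is not the source of the guarantee. Since $Y$ is uniformly close to $\bar J$, an optimal policy of the mean model satisfies the bound of Theorem 3.2 without its $1/M$ term. The correction in $F$ is of order at most $1/M$, whereas the price of risk at a fixed $\eta>1/2$ can be of order $1/\sqrt M$. Theorem 4.3(c) exploits this gap. These worst-case statements are compatible with the gains from $F$ that Delage and Mannor report on their machine replacement problem.
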